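# THE OPTIMAL REGRET OF SINGLE-EPISODE LEARNING IN QUOTA-CONSTRAINED ACQUISITION GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent must buy an exact quota within $T$ periods. Its purchases move present and future prices, and it sees its competitors only through those prices. Within one episode, regret against the best schedule is known to be linear, while $O(T^{2/3})$ is achievable against finitely many feedback-stable policies that settle their quota block by block. We determine the optimal regret in terms of two features of the comparator. One is its description length $\ell$. The other is its *width* $W$, the most it runs ahead of or behind the uniform schedule.

For known transient impact, the minimax regret is $\Theta(\ell+\min\{W\sqrt\ell,\,W^{2/3}T^{1/3}\})$, capped at $T$. It therefore stays bounded as $T$ grows, for arbitrary price-responsive policies, without blocks or feedback stability. Our main result is one algorithm that is told neither $\ell$ nor $W$ and never pays more than a constant above the uniform schedule. Against all comparators at once, its regret is
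$$O\Big(\ell+W\log W+\min\big\{W\sqrt{\ell\log W},\ (W\log W)^{2/3}T^{1/3}\big\}\Big).$$
We prove that this is optimal in every regime.

When the impact model is unknown, the minimax regret against stable policies increases by an additive $\Theta(\sqrt T)$, even if competitors respond linearly to the agent's purchases.

## 1 INTRODUCTION

Consider an agent that has one order to fill and no opportunity to rehearse. It buys $x_t$ units in period $t$, hidden competitors buy $y_t$ units, and everyone pays the public price
$$P_t=I_t+\kappa(x_t+y_t),\qquad I_{t+1}=\gamma I_t+\lambda(x_t+y_t).\tag{1}$$
The agent's purchases must add up to its quota by period $T$. This is the acquisition game of Anonymous (2027), a transient-impact version of the games of Kearns & Shi (2025) and Hossain et al. (2026).

Anonymous (2027) give two results on a single learner within an episode. Regret against the best schedule in hindsight is $\Omega(T)$. A bandit algorithm achieves $O(T^{2/3})$ policy regret against a finite library of feedback-stable policies, each restarted and forced to fill a fixed share of the quota in every block. They ask whether richer policy classes are compatible with exact completion, how feedback stability can be ensured, and what remains true without synchronized horizons.

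**Main Question.** The two results use very different benchmarks, and neither identifies what makes a benchmark hard. We ask:

> *Which ways of filling a quota can an agent match within a single episode, using only public prices, and at what cost?*

**Contributions and Techniques.** Let $\ell$ be the description length of a comparator, for example $\log M$ in a library of $M$ policies. Let $W\ge2$ bound the distance between its cumulative purchases and those of the uniform schedule. Small width does not mean small savings: a policy of constant width can save $\Theta(T)$ when prices oscillate predictably. Our rates are instances of
$$\rho_L(\ell,W):=\ell+WL+\min\Big\{W\sqrt{\ell L},\ (WL)^{2/3}T^{1/3}\Big\}.\tag{2}$$

| Impact model | Benchmark | Optimal regret (capped at $T$) | Theorems |
|---|---|---|---|
| Known | All widths at once, with constant regret to uniform | $\Theta(\rho_{\log W})$ | 3.1, 4.1 |
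| Known | One prescribed width | $\Theta(\rho_1)$ | 3.1, 4.1 |
| Unknown | One prescribed width, stable policies | $\Theta(\rho_1+\sqrt T)$ | 5.1 |

In the first two rows, regret is bounded independently of $T$ and the policies may be discontinuous. The results extend to infinite classes, including all schedules in hindsight (Corollary 3.2). They also bound the distance of simultaneous play from Nash equilibrium within one episode, without synchronization (Corollary 3.3).

The algorithm keeps a shadow price for the quota and applies its current value to the entire history. Policies of all widths share this shadow price through a two-level potential. The main technical step shows that a period changes the weights only in proportion to the policies' squared disagreement. The curvature created by price impact then pays for both learning and the inherited impact state, so no error accumulates with time. The lower bounds use competitors who make the price a bounded martingale.

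**Relation to Previous Work.** Long-term constraints rule out sublinear adversarial regret in general (Mannor et al., 2009). This led to benchmarks that spend at a controlled pace (Liakopoulos et al., 2019; Braverman et al., 2025; Stradi et al., 2025).

The closest work is Braverman et al. (2026), on budget pacing without price impact. They optimize primal and dual variables jointly through a potential. Against experts that stay within distance $D$ of a spending schedule, and suppressing the number of experts, they obtain $O(D+\sqrt T)$ regret. Their bound is independent of $T$ when rewards and costs are seen *before* acting. Width as a benchmark and joint optimization are thus their ideas, and random-walk lower bounds appear in Braverman et al. (2025).

Here prices are seen only *after* acting and each purchase changes all later costs, yet the $\sqrt T$ term disappears. To our knowledge, the saturation at $W^{2/3}T^{1/3}$ and the optimal guarantee for all widths at once are also new.

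Several other ingredients have precedents. Constant regret for curved losses is classical (Vovk, 1990; Kivinen & Warmuth, 1999). Without a quota, Simchowitz (2020) obtains polylogarithmic regret for known linear dynamics and about $\sqrt T$ for unknown dynamics, using curvature to absorb model error as we do. The outer level of our potential is the multi-scale entropy of Bubeck et al. (2019), and a logarithmic cost for unknown scale is familiar from Streeter & McMahan (2012). Algorithm 2 is a form of dual descent (Balseiro et al., 2023). Our $\sqrt T$ lower bound adapts the uninformative-price argument of Broder & Rusmevichientong (2012).

## 2 Model, Notation and Preliminaries

**Schedules and Prices.** We normalize the per-period purchase cap to one. The quota is $B=\beta T$, where $T\ge2$ and $0<\beta<1$. A schedule $u\in[0,1]^T$ is *feasible* if $\sum_tu_t=B$. Its *width* is
$$W(u):=\max_{t\le T}\Big|\sum_{s\le t}(u_s-\beta)\Big|.$$
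The agent chooses $x_t$ and then observes $P_t$, where
$$P=p+Ax,\qquad (Ax)_t=\sum_{r=0}^{t-1}\alpha_rx_{t-r}.$$
The *residual price* $p$ is an arbitrary bounded sequence. It includes competing demand, the entering state and any bounded noise. We assume that, for some $\mu>0$ and all horizons,
$$\sum_{r\ge0}(r+1)|\alpha_r|<\infty\qquad\text{and}\qquad\langle v,Av\rangle\ge\mu\|v\|_2^2\quad\text{for all }v.\tag{A}$$

Model (1) with $\gamma<1$ and $y_t\in[0,\bar y]$ has $\alpha=(\kappa,\lambda,\lambda\gamma,\lambda\gamma^2,\dots)$. It satisfies (A) with $\mu=\mu_\gamma:=\kappa-\lambda/(1+\gamma)$ whenever this is positive (Anonymous, 2027, Lemma C.1).

Competitors may also respond linearly, $y_t=y_t^\circ+\sum_{r=0}^m\psi_rx_{t-r}$, with an arbitrary bounded $y^\circ$. This convolves the kernel with $(1+\psi_0,\psi_1,\dots,\psi_m)$. Condition (A) persists if, for example, $(\kappa+\frac{\lambda}{1-\gamma})\sum_r|\psi_r|<\mu_\gamma$.

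Let $\bar P$ be a known bound on $|P_t|$ under every schedule, and put
$$\Lambda:=\sum_r|\alpha_r|,\qquad\omega_r:=\frac1\Lambda\sum_{i\ge r}|\alpha_i|,\qquad H:=\sum_r\omega_r,\qquad G:=\bar P+3\Lambda.$$
Then $\mu\le\Lambda$ and $\omega_0=1$, and $H\ge1$ measures the effective memory. Constants in $O(\cdot)$ depend only on the market parameters, never on $T$, $W$ or the size of the library.

**Policies and Regret.** A *policy* is any deterministic rule that maps past prices to a purchase in $[0,1]$. Its *trajectory* $u$ is obtained by running it on its own prices $p+Au$. An agent that knows $A$ can simulate this online, since $p=P-Ax$. A *library* consists of $M\ge2$ policies, with trajectories $u^j$ and description lengths $\ell_j$ satisfying $\sum_je^{-\ell_j}=1$.

Let $J(u):=\langle u,p+Au\rangle$. With $v=x-u$, the regret against $u$ is
$$\mathrm{Reg}(u):=J(x)-J(u)=\langle P,v\rangle+\langle x,Av\rangle-\langle v,Av\rangle.\tag{3}$$
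If $p$ is fixed in advance, this is policy regret: the impact state and any linear responses are regenerated under the comparator. If competitors adapt in other ways, the results of Section 3 still hold on every path, with the realized $p$ held fixed. On $[0,1]^T$, both $\mathrm{Reg}(u)$ and $\mathrm{Reg}(u)+\frac\mu8\|x-u\|_2^2$ are $G$-Lipschitz in $u$ for the $\ell_1$ norm.

## 3 Horizon-Free Learning within One Episode

**Theorem 3.1.** *Assume (A), with a known kernel, and fix any library.*

1. *There is a deterministic algorithm that meets the quota exactly and has the following guarantee. For every residual price sequence, every $j$ and every feasible $u$ with $\|u-u^j\|_1\le1$,*
$$\mathrm{Reg}(u)+\frac\mu8\|x-u\|_2^2=O\big(\rho_{\log W}(\ell_j,W)\big),\qquad\text{where }W=2+W(u).$$
2. *For each given $W\ge2$, there is a deterministic algorithm that meets the quota exactly and has $\mathrm{Reg}(u^j)=O(\rho_1(\log M,W))$ whenever $W(u^j)\le W$.*

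Part 1 uses the width that the comparator actually attains on the realized prices. Giving the uniform policy description length $\log2$ makes the regret against it $O(1)$. The block policies of Anonymous (2027) have width $O(T^{1/3})$, so Part 2 gives regret $O(\log M+T^{1/3}\sqrt{\log M})$ against them in our setting. The proof is in Appendix A.

### 3.1 The Algorithms

Both algorithms below receive *advice* $u^j_t\in[0,1]$ before period $t$ and choose a probability vector $w_t$. Write
$$\hat x_t:=\sum_jw_{t,j}u_t^j,\qquad e_t^j:=\hat x_t-u^j_t.$$
To *execute* a target purchase when $R$ units remain, the agent projects it onto $[\max\{0,R-(T-t)\},\min\{1,R\}]$, as in Anonymous (2027). The result is $x_t$. After observing $P_t$, it computes
$$r^j_t:=\frac{P_te^j_t+x_t(Ae^j)_t}{G}-\nu Q^j_t,\qquad Q^j_t:=\sum_{s\le t}\omega_{t-s}(e^j_s)^2.\tag{4}$$
We set $\nu:=\mu/(2GH)$ and $\eta:=\nu/(84\sqrt H)$.

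For the first algorithm, the advice is divided into finitely many groups. Group $k$ contains advice of width at most $W_k$, with $\sum_{j\in k}e^{-\ell_j}=1$. It has a weight $q_k>0$, with $\sum_kq_k=1$, and a scale $C_k\ge\max\{W_k,1/\eta\}$. Let $k(j)$ be the group of $j$, and put
$$\eta_k:=\min\{\eta,\ C_k/(4W_k^2)\},\qquad\varepsilon_k:=1/(16C_k).$$
The potential is
$$\Psi(v):=\min_{a\in\mathbb R}\Big\{a+\sum_k\frac{q_k}{\varepsilon_k}\big(e^{\varepsilon_k(f_k(v)-a)}-1\big)\Big\},\qquad f_k(v):=\frac1{\eta_k}\log\sum_{j\in k}e^{\eta_kv_j-\ell_j}.$$

**Algorithm 1 (Reprice).** Start with $S^j=Z^j=0$. In each period $t$:

1. Maximize $\Psi\big((S^j+\theta Z^j-C_{k(j)}\theta^2/2)_j\big)$ over $\theta\in[-1,1]$. Let $w_t$ be $\nabla\Psi$ at the maximizer.
2. Execute $\hat x_t$ and observe $P_t$.
3. Add $r_t^j$ to $S^j$ and $e_t^j$ to $Z^j$.

**Algorithm 2 (Pace$(C)$).** Start with $S^j=0$ and $D_0=0$. In each period $t$:

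1. Let $w_{t,j}\propto e^{\eta S^j-\ell_j}$, and let $D_t$ be the projection of $D_{t-1}+\hat x_t-\beta$ onto $[-C,C]$.
2. Execute $x'_t:=\beta+D_t-D_{t-1}$ and observe $P_t$.
3. Add $r_t^j+(D_t/C)e_t^j$ to $S^j$.

In Reprice, $\theta$ is the shadow price and $Z^j$ is the accumulated lead over advice $j$. The groups are needed because a wide policy's score is sensitive to $\theta$, so its weight must move slowly. Pace is better when $\ell$ is very large. Since Pace is itself a policy, we obtain Part 1 by adding copies of it to the library and running Reprice.

### 3.2 Richer Benchmarks and Simultaneous Learning

**Corollary 3.2.** *One algorithm achieves, for every feasible schedule $u$ at once,*
$$\mathrm{Reg}(u)=O\big(s\log T+W\sqrt s\,\log T\big),$$
*where $s$ is the number of constant pieces of $u$ and $W=2+W(u)$. Its regret is $o(T)$ whenever $s$ and $W$ are $o(T/\log T)$. The same guarantees, with $d$ in place of $s$, are achievable for any class of feasible policies whose trajectories are $T^{O(1)}$-Lipschitz in a parameter from $[0,1]^d$.*

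*Proof.* Rounding purchases to multiples of $1/T$ moves a schedule by at most one in $\ell_1$. There are at most $(T(T+1))^s$ rounded schedules with $s$ pieces. Giving them total weight proportional to $2^{-s}$ yields $\ell=O(s\log T)$. In the parametric case, use a grid of size $T^{O(d)}$. Apply Theorem 3.1 with each branch of the minimum in (2). □

Now let several agents buy in arbitrary, possibly different, intervals of periods, with $P=p^\circ+A\sum_ix_i$ and $p^\circ$ fixed. Each runs the algorithm of Part 1 on its own interval. Let $X^\star$ be a Nash equilibrium of the complete-information game in schedules.

**Corollary 3.3.** *Suppose each $x_i^\star$ is within $\ell_1$ distance one of a trajectory of description length $\ell_i$ in agent $i$'s library. With $W_i=2+W(x_i^\star)$, the realized schedules satisfy*
$$\sum_i\|x_i-x_i^\star\|_2^2=O\Big(\sum_i\rho_{\log W_i}(\ell_i,W_i)\Big).$$

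*Proof.* Put $v_i=x_i-x_i^\star$ and $v=\sum_iv_i$. Agent $i$'s gradient is $g_i=P+A^\top x_i$, so $g_i(X)=g_i(X^\star)+Av+A^\top v_i$. By (3) and first-order optimality at $X^\star$,
$$\sum_i\mathrm{Reg}_i(x_i^\star)=\sum_i\langle g_i(X^\star),v_i\rangle+\langle v,Av\rangle\ge0.$$
Now sum the guarantee of Theorem 3.1 over the agents. □

Permanent impact violates (A). For a prescribed width, however, it requires no learning at all (Appendix D).

**Proposition 3.4.** *In model (1) with $\gamma=1$, $\mu_1>0$, fixed $\beta$ and $y_t\in[0,\bar y]$, one fixed schedule has regret $O(W+1)$ against every feasible schedule of width at most $W$.*

## 4 Matching Lower Bounds

The lower bounds already hold for fixed schedules and competitors who do not react.

**Theorem 4.1.** *Fix model (1) with $\gamma<1$, $\mu_\gamma>0$, $\bar y>0$, $I_1=0$ and $\beta=1/2$. There are $c,c'>0$ such that the following hold for all $M\ge2$ and $2\le W\le T$. In each part, the benchmark is a suitable library of at most $M$ feasible schedules of width at most $W$.*

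1. *Every randomized algorithm has, on some $y\in[0,\bar y]^T$, expected regret at least $c\min\{T,\rho_1(\log M,W)\}-c'$.*
2. *Suppose that an algorithm's expected regret against the uniform schedule is at most $\sqrt W$ on every $y$. Then, on some $y$, its expected regret is at least $c\min\{T,\rho_{\log W}(\log M,W)\}-c'$.*

An agent with an exact quota cannot profit in expectation from a martingale price, whereas a library can contain a schedule that guesses its moves. A bounded martingale keeps moving $L$ times longer than usual with probability $e^{-O(L)}$. An agent that never loses much against the uniform schedule cannot gain much even on this rare event. This forces the factor $L=\log W$. The details are in Appendix B.

## 5 Policy Regret with Unknown Impact

We now assume that $p$ is fixed in advance and that the kernel is unknown. The agent knows constants $d,\bar\alpha,\mu$ and $\bar\gamma<1$ such that $\alpha$ belongs to the following compact class $\mathcal K$. Its members satisfy (A), have $|\alpha_r|\le\bar\alpha$ for $r\le d$, and have $\alpha_{r+1}=\gamma\alpha_r$ for $r\ge d$, for some $\gamma\in[0,\bar\gamma]$. Taking $d=m+1$ covers model (1) with unknown linear responses of memory $m$.

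Simulation is now inexact, so some stability is needed. A policy is *$S$-stable* if adding any $\zeta\in\mathbb R^T$ to the residual price changes its trajectory by at most $S\|\zeta\|_1$ in $\ell_1$. Fixed schedules are $0$-stable. Suppose a policy is $K$-Lipschitz from prices to purchases in $\ell_1$, with $K\Lambda<1$. Then it is $K/(1-K\Lambda)$-stable, because $\|u-u'\|_1\le K(\|\zeta\|_1+\Lambda\|u-u'\|_1)$.

**Theorem 5.1.** *Consider $M$ policies that are $S$-stable for a fixed $S$, and that are feasible and have width at most $W$ on every price sequence, where $W\ge2$. Some randomized algorithm meets the quota exactly and satisfies, for every $\alpha\in\mathcal K$,*
$$\mathbb E\max_j\mathrm{Reg}(u^j)=O\big(\rho_1(\log M,W)+\sqrt T\big).$$
*Conversely, take the setting of Theorem 4.1 and suppose that the kernel may be either $\alpha$ or $(1+T^{-1/4})\alpha$. There are two feasible schedules of width at most one against which every algorithm has worst-case expected regret $\Omega(\sqrt T)$.*

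The algorithm spends $O(\sqrt T)$ periods on random purchases and then uses its estimated kernel as if it were correct. Because our guarantees retain a squared-distance term, the estimation error enters quadratically. The proof is in Appendix C.

## 6 Conclusions and Open Questions

Width and description length determine the worst-case cost of learning within one episode. With known impact, that cost stays bounded as the horizon grows. Not knowing the width changes $L$ in (2) from $1$ to $\log W$, and not knowing the impact adds $\sqrt T$.

Three limitations remain. Our algorithms simulate every library member, so Corollary 3.2 is not a polynomial-time result. We do not determine the optimal dependence on the effective memory. Finally, our policy-regret guarantees cover linear responses only, so they do not replace the $O(T^{2/3})$ bound of Anonymous (2027) for nonlinear bounded-memory responses.

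## A Horizon-Free Learning: The Proof of Theorem 3.1

We first bound the cost of exact completion, then analyze one period, and finally control the inherited state.

Sections A.1–A.4 hold for any advice and any observed prices with $|P_t|\le\bar P$, with regret given by the right side of (3). For use in Appendix C, these sections allow $\beta$ to be replaced by a sequence $\beta_t\in[0,1]$, both in the definition of width and in Algorithm 2. We write $\Delta_B:=|B-\sum_t\beta_t|$, which is zero for the constant pace.

### A.1 Exact Quota Completion

**Lemma A.1.** *Executing targets $x'_t\in[0,1]$ produces a feasible $x$ with $\|x-x'\|_1=|B-\sum_tx'_t|$.*

*Proof.* The projection keeps the remaining quota between zero and the number of remaining periods, so $x$ is feasible. If it ever raises a target, all later purchases equal one. If it ever lowers a target, all later purchases equal zero. Hence all differences $x_t-x'_t$ have the same sign. □

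For $0\le c\le\mu$, define
$$R_c(v):=\langle P,v\rangle+\langle x,Av\rangle-c\|v\|_2^2.$$
On $[-1,1]^T$, its partial derivatives are bounded by $\bar P+\Lambda+2\mu\le G$, so it is $G$-Lipschitz in $\ell_1$. By (3), (A), and $\sum_tQ_t^j\le H\|e^j\|_2^2$,
$$\mathrm{Reg}(u)+\frac\mu4\|x-u\|_2^2\le R_{3\mu/4}(x-u),\qquad R_{\mu/2}(e^j)\le G\sum_tr^j_t.\tag{5}$$

### A.2 The Potential and One Period of Learning

The minimizer $a$ in the definition of $\Psi$ is the unique number for which the masses $m_k:=q_ke^{\varepsilon_k(f_k-a)}$ sum to one. Hence $\Psi$ is smooth and $\Psi(0)=0$. Its gradient $w$ is the probability vector that gives group $k$ mass $m_k$ and is proportional to $e^{\eta_kv_j-\ell_j}$ within that group. In particular, $\Psi$ is increasing in every coordinate.

Write $\mathbb E_w$ for the mean under $w$, and $\mathbb E_k,\mathrm{Var}_k$ for the conditional mean and variance in group $k$. In a direction $g$, we have $\dot m_k=m_k\varepsilon_k(\mathbb E_kg-\dot a)$ and $\sum_k\dot m_k=0$. Differentiating $\sum_km_k\mathbb E_kg$ therefore gives the Hessian form
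$$\|g\|_*^2:=g^\top\nabla^2\Psi\,g=\sum_km_k\eta_k\mathrm{Var}_k(g)+\min_{c\in\mathbb R}\sum_km_k\varepsilon_k(\mathbb E_kg-c)^2.$$
Let $\langle\cdot,\cdot\rangle_*$ be the associated positive semidefinite bilinear form. Taking $c=0$ and using $\eta_k,\varepsilon_k\le\eta$,
$$\|g\|_*^2\le\eta\,\mathbb E_wg^2.\tag{6}$$

Call $Z$ *admissible* if some number $D$ satisfies $|Z^j-D|\le W_{k(j)}$ for all $j$. Admissible vectors form a convex set. The vector $Z$ in Algorithm 1 is always admissible, with $D=\sum_{s\le t}(\hat x_s-\beta_s)$.

For admissible $Z$ and $|\theta|\le1$, let $n_j:=Z^j-C_{k(j)}\theta$ and $\bar C:=\sum_km_kC_k\ge1/\eta$. Taking $c=D$ gives
$$\|n\|_*^2\le\sum_km_k\big(\eta_kW_k^2+\varepsilon_k(W_k+C_k)^2\big)\le\bar C/2.\tag{7}$$

Let $F(S,Z)$ denote the maximum in Step 1 of Algorithm 1.

**Lemma A.2 (One-Period Stability).** *Let $Z$ and $Z+e$ be admissible, and let $w,w'$ be the weights at $(S,Z)$ and $(S+r,Z+e)$. Suppose that $\mathbb E_we=0$ and $|r_j|+|e_j|\le b_j\le1/(6\eta)$ for all $j$. Put $\sigma^2=\mathbb E_wb^2$. Then*
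$$|\mathbb E_{w'}g-\mathbb E_wg|\le8\eta\sigma^2\quad\text{whenever }|g_j|\le b_j\text{ for all }j,\tag{8}$$
$$F(S+r,Z+e)\le F(S,Z)+\mathbb E_wr+8\eta\sigma^2.\tag{9}$$
*The same conclusions hold, without admissibility, for the weights of Algorithm 2 and $F=\eta^{-1}\log\sum_je^{\eta S^j-\ell_j}$.*

*Proof.* For $s\in[0,1]$, define
$$\phi(\theta,s):=\Psi\big((S^j+sr_j+\theta(Z^j+se_j)-C_{k(j)}\theta^2/2)_j\big).$$
Form $n$ from the admissible vector $Z+se$. By (7),
$$\partial_\theta^2\phi=\|n\|_*^2-\bar C\le-\bar C/2.$$
Thus the maximizer $\theta(s)\in[-1,1]$ is unique and Lipschitz in $s$. Let $w(s)$ be its weights, and put $\sigma(s)^2=\mathbb E_{w(s)}b^2$ and $h=r+\theta(s)e$. By (6), $\|h\|_*\le\sqrt\eta\,\sigma(s)$.

For almost every $s$, either $\dot\theta=0$ or the maximizer is interior. In the latter case, we differentiate $\partial_\theta\phi=0$, using $\partial_s\partial_\theta\phi=\mathbb E_{w(s)}e+\langle n,h\rangle_*$. In both cases,
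$$|\dot\theta|\le\frac2{\bar C}\Big(1+\sqrt{\eta\bar C/2}\Big)\sigma(s).$$
The argument of $\Psi$ moves with velocity $h+\dot\theta n$, and (7) gives
$$\|h+\dot\theta n\|_*\le\Big(2\sqrt\eta+\sqrt{2/\bar C}\Big)\sigma(s)\le4\sqrt\eta\,\sigma(s).$$
For any fixed $g$, Cauchy–Schwarz and (6) now yield
$$\Big|\frac{d}{ds}\mathbb E_{w(s)}g\Big|=|\langle g,h+\dot\theta n\rangle_*|\le4\eta\,\sigma(s)\sqrt{\mathbb E_{w(s)}g^2}.$$

Taking $g=b^2$ shows that $\frac d{ds}\sigma(s)^2\le\frac23\sigma(s)^2$, so $\sigma(s)^2\le2\sigma^2$. For $|g|\le b$, integration then gives $|\mathbb E_{w(s)}g-\mathbb E_wg|\le8\eta\sigma^2$ for every $s$. This proves (8).

Since $\dot\theta\,\partial_\theta\phi=0$ almost everywhere, the change in $F$ is $\int_0^1\mathbb E_{w(s)}[r+\theta(s)e]\,ds$. For each $s$, apply the last bound to the vector $g=r+\theta(s)e$ and use $\mathbb E_we=0$. This proves (9).

For Algorithm 2, the same proof applies with $\theta\equiv0$ and uses only (6). □

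### A.3 Paying for the Inherited State

**Lemma A.3.** *In both algorithms, $F\le0$ at the end of the episode.*

*Proof.* Initially $F=0$. We have $(e_t^j)^2\le Q_t^j\le H$. Since $|\alpha_r|\le\Lambda\omega_r$, Cauchy–Schwarz gives $|(Ae^j)_t|\le\Lambda\sqrt{Q^j_t}$. Together with $\nu\sqrt H\le\Lambda/G$, this implies $|r_t^j|\le\sqrt{Q^j_t}$.

Thus Lemma A.2 applies in period $t$ with $b_j=3\sqrt{Q^j_t}\le1/(6\eta)$, which also covers the extra score term in Algorithm 2. Put $V_t:=\mathbb E_{w_t}Q_t$. As $\mathbb E_{w_t}e_t=0$, summing (9) gives
$$F\le\frac1G\sum_t|\mathbb E_{w_t}(Ae)_t|+(72\eta-\nu)\sum_tV_t.\tag{10}$$

The first sum arises because old errors are averaged under new weights. For $s\le i$, let $\delta_{i,s}:=\mathbb E_{w_{i+1}}e_s-\mathbb E_{w_i}e_s$. Then $\mathbb E_{w_t}e_s=\sum_{i=s}^{t-1}\delta_{i,s}$. Exchanging the order of summation,
$$\sum_t|\mathbb E_{w_t}(Ae)_t|\le\sum_i\sum_{s\le i}|\delta_{i,s}|\sum_{t>i}|\alpha_{t-s}|\le\Lambda\sum_i\sum_{s\le i}\omega_{i-s}|\delta_{i,s}|.$$
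For fixed $i$, the last inner sum equals $\mathbb E_{w_{i+1}}g-\mathbb E_{w_i}g$, where
$$g_j:=\sum_{s\le i}\omega_{i-s}\,\mathrm{sgn}(\delta_{i,s})\,e_s^j,\qquad|g_j|\le\sqrt{HQ_i^j}.$$
By (8), it is at most $24\sqrt H\,\eta V_i$. Since $\Lambda/G\le1/2$, inequality (10) becomes
$$F\le\big((72+12\sqrt H)\eta-\nu\big)\sum_tV_t\le0.\qquad\square$$

### A.4 Guarantees for the Two Algorithms

**Proposition A.4.** *Let $\mathcal E_j:=\mathrm{Reg}(u^j)+\frac\mu4\|x-u^j\|_2^2$. For $j$ in group $k$, Reprice satisfies*
$$\mathcal E_j\le G\Big(\frac{\ell_j}{\eta_k}+16C_k\log\frac1{q_k}+16\sum_{k'}q_{k'}C_{k'}+\Delta_B\Big).\tag{11}$$
*Pace$(C)$ satisfies*
$$\mathcal E_j\le G\Big(\frac{\ell_j}\eta+C+\Delta_B\Big)+\frac{G^2W(u^j)^2T}{\mu C^2}.\tag{12}$$
*If $\Delta_B=0$, the schedule of Pace$(C)$ has width at most $2C$.*

*Proof.* **Reprice.** In the definition of $\Psi$, drop every exponential except that of group $k$ and minimize over $a$. Using $f_k(v)\ge v_j-\ell_j/\eta_k$, we get
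$$\Psi(v)\ge v_j-\frac{\ell_j}{\eta_k}+16C_k(1+\log q_k)-16\sum_{k'}q_{k'}C_{k'}.$$
Evaluate this at the final scores with $\theta=\mathrm{sgn}(Z^j)$. Then $v_j\ge S^j+|Z^j|-C_k/2$, and $\Psi(v)\le0$ by Lemma A.3. On the other hand, (5) and Lemma A.1 give
$$\mathcal E_j\le R_{\mu/2}(e^j)+G\|x-\hat x\|_1\le G\big(S^j+|Z^j|+W_k+\Delta_B\big).$$
Combining these proves (11), since $C_k/2+W_k\le16C_k$.

**Pace.** The target $x'_t$ lies between $\beta_t$ and $\hat x_t$. Whenever it differs from $\hat x_t$, we have $D_t/C=\mathrm{sgn}(\hat x_t-x'_t)$.

Put $v=x'-u^j$ and $Y_t=\sum_{s\le t}v_s$. Then $|D_t-Y_t|\le W(u^j)$ and $\sum_tY_tv_t=(Y_T^2+\|v\|_2^2)/2\ge0$. Hence
$$\sum_t\frac{D_t}Ce_t^j\ge\|\hat x-x'\|_1-\frac{W(u^j)}C\|v\|_1.$$
Lemma A.3 gives $S^j\le\ell_j/\eta$. With (5), this yields
$$R_{\mu/2}(v)\le R_{\mu/2}(e^j)+G\|\hat x-x'\|_1\le\frac{G\ell_j}\eta+\frac{GW(u^j)}C\|v\|_1.$$
By Lemma A.1, $\|x-x'\|_1\le C+\Delta_B$. Therefore
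$$\mathcal E_j\le R_{\mu/2}(v)-\frac\mu4\|v\|_2^2+G(C+\Delta_B).$$
The inequality $c\|v\|_1-\frac\mu4\|v\|_2^2\le c^2T/\mu$ completes (12). The width claim follows because $x'$ has width at most $C$. □

### A.5 Putting Everything Together

The *$W$-truncation* of a policy follows its trajectory until doing so would make the width exceed $W$, and buys $\beta$ from then on. It has width at most $W$, and it equals the trajectory whenever the trajectory does too.

*Proof of Part 2.* Give all policies description length $\log M$. Run Reprice with one group consisting of their $W$-truncations, and with $C_1=1/\eta+2W\sqrt{\log M}$. By (11), the regret is $O(\log M+W\sqrt{\log M})$. By (12), Pace$((W^2T)^{1/3})$ has regret $O(\log M+W^{2/3}T^{1/3})$. Use whichever algorithm has the smaller bound. □

*Proof of Part 1.* Enlarge the library by the policies Pace$(2^i)$, $0\le i\le\lceil\log_2T\rceil$, each run on the original library. Give original policy $j$ weight $e^{-\ell_j}/2$ and Pace$(2^i)$ weight $2^{-i-2}$. Normalizing only increases these weights.

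Run Reprice with a group for each pair of integers $0\le b\le a\le\lceil\log_2(T+2)\rceil$. Group $(a,b)$ contains the $2^a$-truncations of the enlarged library, with
$$W_{a,b}=2^a,\qquad C_{a,b}=2^{a+b}/\eta,\qquad q_{a,b}\propto16^{-a}.$$
Then $\sum q_{a,b}C_{a,b}\le2/\eta$, $\log(1/q_{a,b})\le3(a+1)$ and $1/\eta_{a,b}\le2^{a-b}/\eta$.

Consider a member of the enlarged library with description length $\ell$ and realized width at most $W$, where $2\le W\le T+2$. Put $L=\log W$ and $a=\lceil\log_2W\rceil$. For every $b\le a$, (11) gives
$$\mathcal E=O\big(\ell\,2^{a-b}+L\,2^{a+b}\big).$$
Choose $2^b$ within a factor two of the projection of $\sqrt{\ell/L}$ onto $[1,2^a]$. We obtain
$$\mathcal E=O\big(\ell+WL+W\sqrt{\ell L}\big).\tag{13}$$

Now fix $j$ and $u$ as in the theorem. Put $\ell=\ell_j$ and $W=2+W(u)$, so that $W\ge W(u^j)$. Bound (13) is already $O(\rho_L(\ell,W))$ unless
$$\ell\le W^2L\qquad\text{and}\qquad(WL)^{2/3}T^{1/3}\le W\sqrt{\ell L}.$$
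In this remaining case, let $C^\star=(W^2T/L)^{1/3}\in[1,2T]$. The two inequalities give $C^\star L=(WL)^{2/3}T^{1/3}\le W^2L$, so $\log(2C^\star)=O(L)$.

Choose an available $C=2^i$ within a factor two of $C^\star$, and let $x^C$ be the trajectory of Pace$(C)$. It has width at most $2C$ and description length $O(L)$. By (13) and (12), respectively,
$$J(x)-J(x^C)+\frac\mu4\|x-x^C\|_2^2=O(CL),$$
$$J(x^C)-J(u^j)+\frac\mu4\|x^C-u^j\|_2^2=O(\ell+CL).$$
Adding these gives $\mathrm{Reg}(u^j)+\frac\mu8\|x-u^j\|_2^2=O(\rho_L(\ell,W))$. In either case, replacing $u^j$ by $u$ costs at most $G$. □

## B Matching Lower Bounds: The Proof of Theorem 4.1

We may assume $T\ge8$ by increasing $c'$. Throughout, $\ell=\log M$.

### B.1 Generating Prices through Competing Demand

The inverse kernel of model (1) has generating function $(1-\gamma z)/(\kappa+(\lambda-\kappa\gamma)z)$. The condition $\mu_\gamma>0$ gives $|\lambda-\kappa\gamma|<\kappa$, so its coefficients are absolutely summable.

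Hence there is $\delta_0>0$, independent of $T$, with the following property. For every $\|\xi\|_\infty\le\delta_0$, the demand $y=\frac{\bar y}2\mathbf1+A^{-1}\xi$ lies in $[\bar y/4,3\bar y/4]^T$. It produces the residual price $p=\frac{\bar y}2A\mathbf1+\xi$.

Both $A\mathbf1$ and $A^\top\mathbf1$ differ from $\Lambda\mathbf1$ by $O(1)$ in $\ell_1$. A feasible schedule $u=\frac12\mathbf1+v$ has $\sum_tv_t=0$. Its gain over the uniform schedule is therefore
$$\mathrm{gain}(u):=J(\tfrac12\mathbf1)-J(u)=-\langle\xi,v\rangle-\langle v,Av\rangle+O(1).\tag{14}$$

### B.2 The Library and the Martingale

For $1\le n\le T/2$, take $n$ consecutive cycles, each with two halves of length $h$. For $\sigma\in\{\pm1\}^n$, the schedule $u^\sigma$ buys at rate $\frac12+a\sigma_i$ in the first half of cycle $i$ and $\frac12-a\sigma_i$ in the second. After the last cycle, it buys at rate $\frac12$. Its width is $ah$.

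Let $c_0=\min\{1/2,\delta_0/(4\Lambda)\}$. For an integer $k\ge2$, set
$$h=\lfloor T/(2n)\rfloor,\qquad\delta=\delta_0/k,\qquad a=\min\{W/h,\ c_0/k\}.$$
Draw $\sigma$ uniformly. Let $\xi$ start at zero and move by $\delta\sigma_i$ at the midpoint of cycle $i$, unless it has already reached $\pm\delta_0$. This is a martingale.

The learner's deviation $v_t=x_t-\frac12$ depends only on the past and on private randomness. Thus $\mathbb E[\xi_tv_t]=\mathbb E[\xi_Tv_t]$. The quota makes these terms sum to zero, so (14) gives
$$\mathbb E\,\mathrm{gain}(x)\le O(1).\tag{15}$$

Let $E$ be the event that $\xi$ never reaches $\pm\delta_0$. The function $\cos(\pi\xi/(2\delta_0))$ vanishes at the boundary, and each cycle multiplies its expectation by $\cos(\pi/(2k))$. Hence
$$\Pr(E)\ge\cos^n(\pi/(2k))\ge e^{-2n/k^2}.$$
For $u^\sigma$, each cycle in which $\xi$ moves contributes $ah\delta$ to $-\langle\xi,v\rangle$, and other cycles contribute zero. Also, $\langle v,Av\rangle\le2\Lambda nha^2\le nah\delta/2$. Since $nh\ge T/4$,
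$$\mathrm{gain}(u^\sigma)\ge\Gamma\big(\mathbb 1_E-\tfrac12\big)-O(1),\qquad\Gamma:=nah\delta=\Omega\big(\min\{nW/k,\ T/k^2\}\big).\tag{16}$$

### B.3 The Three Terms of the Rate

Let $L=1$ for Part 1 and $L=\log W$ for Part 2. Put $N:=\min\{\ell,(T/W)^{2/3}L^{1/3}\}$, so that
$$\rho_L=\ell+WL+W\sqrt{NL}.$$
It suffices to obtain the largest of these terms, up to a constant factor and capped at $T$.

**The term $\ell$.** Use the same schedules with $h=1$, $a=c_0$ and $n=\min\{\lfloor\log_2M\rfloor,\lfloor T/2\rfloor\}$. In place of the walk, let $\xi=\delta_0\sigma_i$ in the second period of cycle $i$ and $\xi=0$ elsewhere. Each $\xi_t$ has conditional mean zero, so (15) still holds. Meanwhile, $\mathrm{gain}(u^\sigma)\ge nc_0\delta_0/2-O(1)$. Every algorithm thus has expected regret $\Omega(\min\{\ell,T\})-O(1)$.

**The walk parameters.** If $N\ge L/2$, take
$$n=\max\{1,\lfloor N\rfloor\},\qquad k=1+\big\lceil\sqrt{8n/L}\big\rceil.$$
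Then $2^n\le M$, $n\le T^{2/3}\le T/2$ and $\Pr(E)\ge e^{-L/4}$. By (16) and the definition of $N$,
$$\Gamma=\Omega\big(\min\{W\sqrt{NL},\ TL/N\}\big)=\Omega\big(W\sqrt{NL}\big).$$
In this case, $\Gamma$ is also $\Omega(WL)$.

**Part 1.** For $L=1$, we always have $N\ge1/2$, and $\Pr(E)\ge3/4$. By (15) and (16), the expected regret is at least $\Gamma/4-O(1)$. Some realization of the demand attains at least this average.

**Part 2.** If $N\ge L/2$, use the walk above, for which $\Pr(E)\ge W^{-1/4}$.

If $N<L/2$, then $WL$ dominates $W\sqrt{NL}$. Take $k=2$ and $n=\max\{1,\lfloor L/4\rfloor\}$. Shrink $E$ to the event $\sigma=(1,-1,1,\dots)$, and keep only the corresponding schedule in the library. Now $\Pr(E)=2^{-n}\ge W^{-1/4}/2$ and $\Gamma=\Omega(\min\{WL,T\})$.

In either case, let $g(\sigma)$ be the learner's gain averaged over its own randomness. By hypothesis, $g(\sigma)\ge-\sqrt W$ for every $\sigma$. With (15), this gives
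$$\mathbb E[g\,\mathbb 1_E]\le\sqrt W+O(1).$$
Hence $g(\sigma)\le O(W^{3/4})$ for some $\sigma\in E$. On that demand sequence, the expected regret is at least $\Gamma/2-O(W^{3/4})$. Since $\Gamma=\Omega(W)$, this is at least $\Gamma/4-O(1)$. □

## C Unknown Impact: The Proof of Theorem 5.1

### C.1 The Upper Bound

Let $n=\lceil\sqrt T\rceil$ and $n'=n+d+1$. If $\min\{B,T-B\}<n'$, any two feasible schedules are within $2n'$ in $\ell_1$, so any feasible play suffices. Assume otherwise. Then the completion projection is inactive during the first $n'$ periods.

**Estimation.** For $t\le n'$, buy $x_t=(1+\sigma_t)/2$ with independent uniform signs. For $0\le r\le d+1$, let $b_r=\frac2n\sum_{t\le n}\sigma_tP_{t+r}$. Then
$$b_r-\alpha_r=\frac2n\sum_{t\le n}\sigma_t\big(p+\tfrac12A\mathbf1\big)_{t+r}+\frac1n\sum_{t\le n}\ \sum_{s\le t+r,\ s\ne t}\alpha_{t+r-s}\sigma_t\sigma_s.$$
Distinct products of signs are orthogonal, and each unordered pair occurs at most twice. Since $p$ is fixed and bounded, $\mathbb E(b_r-\alpha_r)^2=O(1/n)$.

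Choose $\hat\alpha\in\mathcal K$, with decay $\hat\gamma$, to minimize $\sum_{r\le d+1}|\hat\alpha_r-b_r|$. Its error on these lags is at most $2\sum_{r\le d+1}|b_r-\alpha_r|$. For the remaining lags, use
$$|\hat\alpha_{d+i}-\alpha_{d+i}|\le\bar\gamma^i|\hat\alpha_d-\alpha_d|+i\bar\gamma^{i-1}|\alpha_d||\hat\gamma-\gamma|,$$
$$|\alpha_d||\hat\gamma-\gamma|\le|\hat\alpha_{d+1}-\alpha_{d+1}|+|\hat\alpha_d-\alpha_d|.$$
Thus $\Delta:=\sum_r|\hat\alpha_r-\alpha_r|$ satisfies $\mathbb E\Delta^2=O(1/n)$. Moreover, $\Delta=O(1)$ always.

**Learning.** Simulate each policy from period one on the prices $P+\hat A(\hat u^j-x)$, where $\hat u^j$ is its simulated trajectory. Define the advice $\tilde u^j_t$ and the pace $\beta_t$ to equal $x_t$ for $t\le n'$. Afterwards, let them equal $\hat u^j_t$ and $\beta$, respectively. The advice has width at most $2W$ relative to this pace, and $\Delta_B\le n'$.

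Run the algorithm of Theorem 3.1(2) on this advice, with kernel $\hat\alpha$ and width $2W$. During exploration, all advice agrees and the algorithm's state remains zero. It therefore does not need $\hat\alpha$ until exploration ends. Let $\widehat{\mathrm{Reg}}$ be the right side of (3) with $\hat A$ in place of $A$. Proposition A.4 gives, uniformly over $\mathcal K$,
$$\widehat{\mathrm{Reg}}(\tilde u^j)+\frac\mu4\|x-\tilde u^j\|_2^2=O(\rho_1+n').$$

**Transfer to the true model.** The simulated prices equal $p+A\hat u^j+(\hat A-A)(\hat u^j-x)$. Stability therefore implies
$$\|u^j-\tilde u^j\|_1\le n'+S\Delta\big(n'+\|x-\tilde u^j\|_1\big).$$
Also,
$$\mathrm{Reg}(\tilde u^j)-\widehat{\mathrm{Reg}}(\tilde u^j)=\langle\tilde u^j,(\hat A-A)(\tilde u^j-x)\rangle\le\Delta\|x-\tilde u^j\|_1.$$
Since regret is $G$-Lipschitz, every $j$ satisfies
$$\begin{aligned}\mathrm{Reg}(u^j)&\le O(\rho_1+n')+(1+GS)\Delta\|x-\tilde u^j\|_1-\frac\mu4\|x-\tilde u^j\|_2^2\\&\le O(\rho_1+n')+(1+GS)^2\Delta^2T/\mu.\end{aligned}$$
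Taking expectations proves the upper bound. □

### C.2 The Lower Bound

Let $T$ be large and $\varepsilon=T^{-1/4}$. Put $v_t=(-1)^t$, except that $v_T=0$ if $T$ is odd. The two schedules are
$$u^0=\tfrac12\mathbf1+av,\qquad u^1=u^0-b\varepsilon v,\qquad\text{where }a=\min\Big\{\frac14,\frac{\delta_0}{4\Lambda}\Big\},\quad b=\frac{a\mu}{4\Lambda}.$$
Let $\zeta_t$ be independent, with density proportional to $\cos^2(\pi\zeta/\delta_0)$ on $[-\delta_0/2,\delta_0/2]$.

**The two markets.** Market 0 has kernel $\alpha$ and the demand $y$ of Section B.1 with $\xi=\zeta-a(A+A^\top)v$. Market 1 has kernel $(1+\varepsilon)\alpha$ and demand $(y-\varepsilon u^0)/(1+\varepsilon)\in[0,\bar y]^T$.

For a schedule $x=u^0+e$, the two price vectors differ by exactly $\varepsilon Ae$. By (14), the cost in market $i\in\{0,1\}$ satisfies
$$J_i(x)-J_i(u^0)=\langle\zeta,e\rangle+(1+i\varepsilon)\langle e,Ae\rangle+i\varepsilon\langle u^0,Ae\rangle+O(1).\tag{17}$$
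The first term has mean zero for every online algorithm. Since $\langle u^0,Av\rangle\ge a\mu T-O(1)$, (17) gives
$$\mathbb E[J_1(u^1)-J_1(u^0)]\le-c_1\sqrt T+O(1),\qquad c_1:=a^2\mu^2/(8\Lambda).\tag{18}$$

**Indistinguishability.** For the learner's schedule, let $Y=\varepsilon\|e\|_2$, and fix a small constant $s>0$. Stop observing prices just before the first period $t$ with $\varepsilon^2\sum_{i\le t}e_i^2>s^2$. The stopped history and the learner's private randomness determine whether $Y>s$.

Given the past, each observation is a translate of $\zeta_t$. On every stopped history, the squared differences between the two markets' translations sum to at most $\Lambda^2s^2$.

The square root of the noise density is Lipschitz and compactly supported. Hence two translates at distance $z$ have Hellinger affinity at least $1-c_2z^2$, for a constant $c_2$. Backward induction on the remaining sum of squared differences shows that the two stopped laws have affinity at least $1-c_2\Lambda^2s^2$. Their total variation distance is thus $O(s)$, and
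$$\Pr\nolimits_1(Y>s)\le\Pr\nolimits_0(Y>s)+O(s).$$

**Conclusion.** If $\Pr_0(Y>s)\ge s$, then (17) gives expected regret at least $\mu s^3\sqrt T-O(1)$ in market 0.

Otherwise $\Pr_1(Y>s)=O(s)$. The quantity $\mu Y^2-\Lambda Y$ is at least $-\Lambda s$ when $Y\le s$, and it is always at least $-\Lambda^2/(4\mu)$. So (17) gives
$$\mathbb E_1[J_1(x)-J_1(u^0)]\ge\sqrt T\,\mathbb E_1[\mu Y^2-\Lambda Y]-O(1)\ge-O(s)\sqrt T-O(1).$$
For a sufficiently small constant $s$, comparison with (18) gives expected regret at least $c_1\sqrt T/2-O(1)$ in market 1. □

## D The Permanent Endpoint: The Proof of Proposition 3.4

Write $U_t=\sum_{s\le t}u_s$ and $X_t=\sum_{s\le t}x_s$. At $\gamma=1$, every feasible $u$ has cost
$$J(u)=I_1B+\frac\lambda2B^2+\mu_1\|u\|_2^2+\sum_ty_t\big(\kappa u_t+\lambda(B-U_t)\big).$$
Let $n=\lceil(W+\kappa/\lambda)/(1-\beta)\rceil$. The schedule $x$ buys at rate one for $n$ periods and at rate $\beta$ afterwards, stopping when the quota is filled.

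If $W(u)\le W$, then $X_t\ge U_t$ for all $t$. The coefficient of $y_t$ in $J(x)-J(u)$ is $\kappa(x_t-u_t)-\lambda(X_t-U_t)$, so it never exceeds $\kappa$. It is nonpositive when $t>n$ and $X_t<B$, because then $X_t-U_t\ge\kappa/\lambda$. It is also nonpositive after the period of completion. Hence the terms involving $y$ total at most $\kappa\bar y(n+1)$.

Finally,
$$\|x\|_2^2-\|u\|_2^2\le\|x-\beta\mathbf1\|_2^2\le\|x-\beta\mathbf1\|_1\le2n.$$
The regret is therefore at most $\kappa\bar y(n+1)+2\mu_1n=O(W+1)$. □
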